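# The Cost of Removing Cycles from Bayesian Knowledge-Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian knowledge-bases admit cyclic rules and draw conclusions from incomplete evidence. Cycles are usually removed by copying the rules into time slices, which squares the size. We prove that, in the worst case, no method does essentially better if the total probability of a conclusion's explanations must be preserved to within 1/3 on all evidence, complete or not. We give explicit cyclic knowledge-bases of size $s$ for which every such acyclic knowledge-base, with any auxiliary variables and probabilities, has size $\Omega(s^2/\log^{14}s)$. A bound of $s^{2-o(1)}$ holds for acyclic probabilistic rule programs without negation. We also show that feedback can make a monotone combinational circuit nearly quadratically smaller. This exponent is optimal, and to our knowledge only constant-factor savings had been proved before.

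**Keywords:** Knowledge Representation, Uncertainty, Cyclic Knowledge, Incompleteness, Bayesian Networks, Monotone Circuits

## 1 Introduction

Knowledge collected from experts seldom comes in a single causal order. One fact may explain another in some circumstances and be explained by it in others. Bayesian networks [13], including those with tree-structured tables [4], require an order nonetheless. The *Bayesian knowledge-bases* (abbrev. BKBs) of Santos and Santos [19] do not. Their "if-then" rules may form ***cycles***, and they remain usable when information is ***incomplete***. Later work studied the complexity of reasoning with BKBs [17] and constructed equivalent Bayesian networks of exponential size [20]. A basic question remains: are cycles only a convenience, which a good compiler could remove at little cost?

If no variables may be added, an exponential cost is easy to exhibit. However, a compiler is free to add variables. The usual method makes one copy of the rules for each round of forward chaining, at quadratic cost. The same construction is used for database provenance [1] and constraint propagation [2]. Whether it can be much improved is an old question about feedback in circuits. Rivest [16] showed that feedback can reduce a monotone circuit to about two thirds of its size, and Riedel [15] reached one half with other gates. We know of no proof of more than a constant-factor saving. Cyclic circuits simulate random access machines in quasi-linear size [8, 9], which suggests a large gap but does not prove one. Eppstein [6] proved a large gap for fixed schedules of shortest-path relaxations, where arbitrary intermediate computations are not allowed.

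There are two obstacles. On complete evidence, acyclic BKBs simulate all Boolean circuits, for which no explicit superlinear lower bound is known. Missing inputs bring monotone circuit techniques into play [10], but the bounds given by the fusion method, an abstract form of those techniques, also hold for circuits with feedback [5]. A separation must make real use of the order of the rules.

In this paper, we prove that the quadratic cost is essentially unavoidable when behavior on incomplete evidence must be preserved. The *belief* in a conclusion is the total probability of its explanations that use only the available evidence.

- There are explicit deterministic BKBs of size $s$ such that every acyclic BKB matching the belief in one conclusion, to within 1/3 on all evidence, has size $\Omega(s^2/\log^{14}s)$.
- For another conclusion of the same BKBs, size $s^{2-o(1)}$ is needed even by acyclic negation-free programs whose rules may overlap freely and are activated at random.
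- There are explicit monotone functions with combinational monotone circuits of $s$ gates that require $s^{2-o(1)}$ monotone gates without feedback.

Time slicing achieves $O(s^2)$ in each of these cases, so the exponent is exact.

Section 2 gives the definitions and the elementary bounds. Section 3 builds the cyclic knowledge-base. In Section 4 we prove the lower bounds, and in Section 5 we discuss their scope.

## 2 Foundations

We state the model of [19] in terms of rules. Our instantiations and rules are its I-nodes and S-nodes, and our probability $p(b)$ is its $e^{-w(b)}$.

NOTATION. Logarithms have base 2. An *instantiation* $A=a$ gives a value to a variable of finite range. An *instantiation-set* contains at most one instantiation of each variable. Two such sets are *compatible* if their union is an instantiation-set.

DEFINITION 2.1. *A* rule *$b$ has an instantiation as its* head, *an instantiation-set of* premises *on other variables as its* body, *and a probability $p(b)\in[0,1]$. A* BKB *is a finite set of rules such that*

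- *distinct rules with the same head have incompatible bodies, and*
- *any rules for one variable whose bodies are pairwise compatible have total probability at most 1.*

These conditions are mutual exclusion and local normalization. The *correlation-graph* has an edge from each premise to its rule and from each rule to its head. The *size* of a BKB is the number of edges, and the BKB is *acyclic* if this graph is. Acyclicity orders the instantiations, which is a weaker requirement than ordering the variables.

Certain binary variables, called *findings*, head no rule. *Evidence* is an instantiation-set of findings. It is *complete* if it mentions all of them.

DEFINITION 2.2. *An* inference *from evidence $e$ is a set $r$ of rules, at most one for each variable, that can be ordered so that every premise is in $e$ or is an earlier head. It* establishes *$e$ and its heads, and $p(r)=\prod_{b\in r}p(b)$. An* explanation *of a set $g$ of instantiations is a minimal inference establishing $g$. It* uses *the findings that occur in $g$ or in its bodies. The* belief *$\mathrm{bel}(c\mid e)$ in an instantiation $c$ is the sum of $p(r)$ over the explanations of $\{c\}$ from $e$.*

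A Bayesian network whose findings are roots becomes an acyclic BKB when the entries of its other tables, or the leaves of its trees, are written as rules. On complete evidence, belief is then ordinary conditional probability. On incomplete evidence, the missing findings are not averaged over. Belief counts the explanations that do without them.

We need a sampling form of the normalization theorem of [19]. Sampling for cyclic BKBs is also treated in [17].

LEMMA 2.1. *For every BKB and evidence $e$, there is a random inference $R_e$ such that $\Pr[r\subseteq R_e]=p(r)$ for every inference $r$ from $e$.*

*Proof.* Start from $e$. While some untested rule has all its premises established and its variable has no value, test the first such rule $b$. Accept it with probability $p(b)/(1-\sigma)$, where $\sigma$ is the total probability of the rules already rejected for that variable. Tested bodies are established and hence compatible. Thus $\sigma+p(b)\le1$, and a rejection always leaves $\sigma<1$. Let $R_e$ consist of the accepted rules.

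Fix $r$. At each stage, give $b\in r$ the factor 1 if it has been accepted, and 0 if it has been rejected or another rule has set its variable. Otherwise give it the factor $p(b)/(1-\sigma)$. We claim that every test preserves the expected product of the factors.

A zero product stays zero, so assume that it is nonzero. A test affects at most one factor, and testing $b$ itself preserves the mean of its factor. Suppose that another rule $b'$ for the variable of $b$ is tested. Since the product is nonzero, $p(b)>0$ and the body of $b$ is compatible with everything established. Hence $\sigma+p(b')+p(b)\le 1$, and the new factor has mean
$$\frac{1-\sigma-p(b')}{1-\sigma}\cdot\frac{p(b)}{1-\sigma-p(b')}=\frac{p(b)}{1-\sigma}.$$

The product starts at $p(r)$. If it ends nonzero, all of $r$ was accepted, since otherwise the first unaccepted rule of $r$ could still be tested. The final product is therefore the indicator of $r\subseteq R_e$. □

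An inference contains at most one explanation of a given set, found by tracing premises backwards. Hence, whenever $e\subseteq x$,
$$\mathrm{bel}(c\mid e)=\Pr[R_x\text{ contains an explanation of }\{c\}\text{ that uses only }e].\tag{1}$$
In particular, belief lies in $[0,1]$ and cannot decrease as evidence is added.

Our bounds will also cover rules that are not mutually exclusive.

DEFINITION 2.3. *A* rule program *is a finite set of rules, each deriving an atom from a set of atoms, together with an arbitrary distribution over which rules are* active. *The instantiations of the findings are atoms and head no rule. Here $\mathrm{bel}(c\mid e)$ is the probability that forward chaining with the active rules derives $c$ from $e$. Size and acyclicity are defined as for BKBs.*

DEFINITION 2.4. *A* replacement *for $(K,c)$ is an acyclic BKB or rule program $K'$, with the same findings as $K$, such that for all evidence $e$,*
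$$|\mathrm{bel}_{K'}(c\mid e)-\mathrm{bel}_K(c\mid e)|\le 1/3 .$$

The next two elementary facts show why auxiliary variables are the real issue.

PROPOSITION 2.2. *For $n\ge2$ there is a BKB $K$ of size $O(n)$ such that any BKB on the same variables that is a replacement for every $(K,c)$ has at least $2^{n-1}/6$ rules.*

*Proof.* Take findings $X_i,Y_i$ and binary variables $A_i$, with indices modulo $n$. Rules of probability 1 set $A_i=0$ if $Y_i=1$, and $A_i=A_{i-1}\oplus X_i$ if $Y_i=0$. In an acyclic BKB on these variables, the rules for some $A_i=a$ have only findings as premises. Set $Y_{i+1}=1$, and set $X_{i+1}$ and the other $Y_j$ to 0. In $K$, the value of $A_i$ is now the parity of $n-1$ free bits. Let $\chi$ be 1 when this parity is $a$ and $-1$ otherwise. In the replacement, the mean of $\chi$ times the belief in $A_i=a$ is at least $1/6$. Each rule contributes at most $2^{-(n-1)}$ to this mean. □

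With new variables, two passes around the ring remove this cycle in linear size. The general method is time slicing.

PROPOSITION 2.3. *Let $K$ have size $s$ and be either a rule program, or a BKB in which each variable has only premise-free rules or only rules of probability 1. Then some acyclic rule base of the same kind and of size $O(s^2)$ gives exactly the same beliefs.*

*Proof.* For a BKB, keep the findings and the variables with only premise-free rules. Copy every other variable into slices $0,\dots,s$. For $1\le j\le s$, copy its rules with the head in slice $j$ and the copied premises in slice $j-1$. This preserves Definition 2.1.

In both BKBs, the procedure of Lemma 2.1 makes the same independent choices for the kept variables, and the rest is forward chaining. Slice $j$ holds what $j$ rounds derive, and $s$ rounds suffice. Give slice $s$ the original names. For a program, copy all rules in the same way and activate the copies of a rule together. □

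## 3 Construction

Our knowledge-base follows a walk through a memory of findings. Each position of the walk depends on what has just been read.

NOTATION. Let $n=2^\ell$ be large, and put $k=17\ell^2$ and $q=n^k$. There are $2n$ ordered *cells*. Each holds a *word* of $k$ *shares*, and each share consists of $\ell$ findings. Thus a word has $q$ possible values. For complete evidence $x$, we write $x(v)[d]$ for share $d$ of cell $v$, and $x|U$ for the restriction of $x$ to the cells in $U$. Random complete evidence is always uniform. Ranks are counted from zero.

DEFINITION 3.1. *The* walk *$v_1,\dots,v_n$ of $x$ is defined as follows. Let*
$$i_t=\bigoplus_{d=1}^{\min(k,\,t-1)}x(v_{t-d})[d]\ \in\{0,\dots,n-1\},$$
*and let $v_t$ be the cell of rank $i_t$ among those not yet visited. Put $V_t=\{v_1,\dots,v_t\}$. The* history *$H_t$ lists these cells and their words. Finally, $f_t(x)$ is the first bit of the word in $v_t$.*

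The history $H_t$ determines $v_{t+1}$. A few additional words do not help to predict the walk much further.

LEMMA 3.1. *Let $0\le t<L\le n$. Condition on $H_t$ and on the words in a fixed set $U$ of fewer than $k$ cells disjoint from $V_t$.*

*(a) If $v_{t+1}\notin U$, then $\Pr[U\subseteq V_L]\le(L/n)^{|U|}$.*

*(b) For any $m$ distinct times in $(t+k,n]$, the walk is in $U$ at all of them with probability at most $(k/n)^m$.*

*Proof.* The conditioning fixes the words in $V_t\cup U$ and leaves the others independent and uniform. Let $\tau_0$ be the first time after $t$ at which the walk is outside $U$. It is determined by the conditioning. In (a), $\tau_0=t+1$, and in (b), $\tau_0\le t+k$.

Run the walk, inspecting each share only when it is needed. Share $d$ of $v_j$ is inspected only at time $j+d$. At any time $\tau>\tau_0$, one of the last $k$ visited cells lies outside $V_t\cup U$. Indeed, either $v_{\tau_0}$ is among them, or all $k$ were visited after time $t$ and cannot all belong to $U$. That cell contributes an uninspected uniform share to $i_\tau$. Therefore, given the earlier positions, $v_\tau$ equals any specified cell with probability at most $1/n$.

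This gives (b). For (a), sum over the at most $L^{|U|}$ ways to assign visiting times to the cells of $U$. □

We build the BKB from two kinds of binary variables, with all rules having probability 1.

- A *gate* has rules listing the truth table of a function of at most two other variables.
- A *selector* $Y$, with control $C$ and inputs $X_0,X_1$, has the four rules "if $C=j$ and $X_j=a$, then $Y=a$."

Distinct rules for a variable have incompatible bodies. Hence any network of gates and selectors is a BKB, and forward chaining never gives a variable two values. A selector does not need its unselected input.

The idea of realizing random access by routing requests forward and replies backward is taken from [8, 9], and packing on a butterfly is classical [12]. We give a full construction because we need mutual exclusion and must tolerate missing words.

LEMMA 3.2. *For each power of two $m\le2n$, there is an acyclic network $M_m$ of size $O(mk\ell^3)$, attached to $m$ cells, with ports $0,\dots,m-1$. Each port has a request input and a reply output.*

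*Suppose that the first $t$ ports receive requests $a_0,\dots,a_{t-1}$ with $0\le a_j<m-j$. Let $u_j$ be the cell of rank $a_j$ among those other than $u_0,\dots,u_{j-1}$. Then these requests alone establish the controls of a chain of selectors that copies the word of $u_j$ to reply $j$, for every $j<t$.*

*Proof.* $M_1$ copies its word to its reply. For $m>1$, attach one copy of $M_{m/2}$ to the lower half of the cells and one to the upper half.

Let $\lambda_j$ and $\lambda'_j$ count the requests before $j$ that went to the lower and upper half, so that $\lambda_j+\lambda'_j=j$. If $a_j<m/2-\lambda_j$, send $a_j$ to lower port $\lambda_j$. Otherwise send $a_j-(m/2-\lambda_j)$, which is less than $m/2-\lambda'_j$, to upper port $\lambda'_j$. Each half then receives admissible requests for the correct cells on an initial run of its ports.

Label the lower ports $0,\dots,m/2-1$ and the upper ports $m-1,\dots,m/2$. The *destination* $d_j$ of request $j$ is then $\lambda_j$ or $m-1-\lambda'_j$. With $O(\ell)$ gates per port, we compute $d_j$, the forwarded request and the next counters from $a_j$ and the current counters.

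It remains to deliver the requests. For the analysis, extend them to all $m$ ports by zeros. Call an interval of $2^h$ ports *aligned* if it starts at a multiple of $2^h$.

*Claim: The destinations in an aligned interval of length $2^h$ are distinct modulo $2^h$.*

If the interval starts at $j$, then $m-\lambda'_j\equiv\lambda_j \pmod{2^h}$. Its lower requests therefore receive the residues $\lambda_j,\lambda_j+1,\dots$, and its upper requests receive $\lambda_j-1,\lambda_j-2,\dots$. Together these are $2^h$ consecutive residues, which proves the claim.

Give each aligned interval of length $2^h$ exactly $2^h$ slots. Its request $j$ is to occupy slot $d_j\bmod 2^h$, carrying its destination along. The slots of the whole interval feed the two smaller networks.

Let $I$ be aligned of length $2^{h+1}$, with earlier half $I'$ and later half $I''$. For each $z<2^h$, a switch joins slot $z$ of $I'$ and slot $z$ of $I''$ to slots $z$ and $z+2^h$ of $I$. By the claim, its two requests go to different slots. Thus bit $h$ of the destination coming from $I'$ decides both routes. A copy of this bit controls $O(k\ell)$ selectors, which move the requests forward and the replies backward.

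Every switch on the route of request $j$ is controlled by request $j$ or by an earlier one. By induction on $h$, the first $t$ requests therefore establish all slots and controls on their routes without the added zeros. The smaller networks do the rest. The network is acyclic, since no control depends on a reply. Its size is twice that of $M_{m/2}$ plus $O(mk\ell\log m)$, which gives the bound. □

**Key Theorem 3.1.** *There is an explicit BKB $K_n$ of size $O(n\log^5n)$, with binary variables, probabilities 1 and at most two premises per rule, that has variables $F_1,\dots,F_n$ satisfying*
$$\mathrm{bel}\big(F_t=1\mid x|V_t\big)=\mathrm{bel}(F_t=1\mid x)=f_t(x)$$
*for all complete evidence $x$ and all $t\le n$.*

*Proof.* Attach $M_{2n}$ to the cells. For $t\le n$, use gates to compute the request $i_t$ at port $t-1$ from the earlier replies, as in Definition 3.1. Let $F_t$ copy the first bit of reply $t-1$. Give the remaining ports the constant request 0. The size is $O(nk\ell^3)$.

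By Lemma 3.2 and induction on $t$, the evidence $x|V_t$ establishes the first $t$ requests and replies with their correct values. Further evidence cannot give $F_t$ a second value. □

The cycles of $K_n$ run from replies to later requests. They allow one routing network to serve the whole walk.

## 4 Lower Bounds

Fix $L\le n$ and let $c$ be the instantiation $F_L=1$. Every replacement for $(K_n,c)$ satisfies
$$\mathrm{bel}\big(c\mid x|V_L\big)\ge\tfrac23\ \text{ if } f_L(x)=1,\qquad \mathrm{bel}(c\mid x)\le\tfrac13\ \text{ if } f_L(x)=0.\tag{2}$$
We use nothing else about it.

The plan is to cut the ordered rules into blocks, as in time-space tradeoffs [3], and to show that each block advances the walk only slightly. An intermediate conclusion that depends on many scattered cells is rarely available when most cells are missing. Hence a short block sees only a small part of the memory, and the walk soon leaves that part.

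Let $K'$ be an acyclic BKB or rule program of size $S$. We call its instantiations atoms in both cases. Fix an order on each body. A *goal* is a single atom or an initial segment of a body, possibly empty. A rule with premises $c_1,\dots,c_m$ is split into $m+1$ *steps*:

- For $1\le i\le m$, one step has inputs $\{c_1,\dots,c_{i-1}\}$ and $\{c_i\}$, and output $\{c_1,\dots,c_i\}$.
- A final step has the body as input and the head as output.

List the $S$ steps rule by rule, placing each rule after all rules whose heads are among its premises. This is our only use of acyclicity.

DEFINITION 4.1. *Given $x$, and possibly using further randomness, a* scheme *declares certain sets of cells* sufficient *for each goal, in such a way that*

- *supersets of sufficient sets are sufficient,*
- *the empty set is sufficient for the empty goal, and*
- *the cell containing a finding is sufficient for that finding's instantiation in $x$.*

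*A step is* sound *if every set sufficient for all its inputs is sufficient for its output.*

Go through the list once. Initially, the empty goal and the instantiations in $x|V_L$ are *reached*. The output of a sound step becomes reached if its inputs have already been reached.

DEFINITION 4.2. *Fix a positive integer $w$. Let $W(g,t)$ consist of the sets $U$ of at most $2w$ cells, disjoint from $V_t$, that are minimal subject to $V_t\cup U$ being sufficient for $g$. The scheme is $(w,\Lambda)$-*tame *if for all $t$:*

1. *For any goals $g_i$ and sets $U_i$, the probability given $x$ that $U_i\in W(g_i,t)$ for all $i$ depends only on $H_t$ and the words in $\bigcup_iU_i$.*
2. *For every goal $g$, $\ \mathbb E\,|W(g,t)|^{2\ell}\le\Lambda^{2\ell}$.*

Thus the ways of completing a history to a sufficient set are locally determined, and there are few of them.

**Key Theorem 4.1.** *Let $n$ be sufficiently large, and let*
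$$1\le w\le4\ell,\qquad 1\le\Lambda\le\sqrt n,\qquad \sqrt n\le L\le n^{1-4/w},\qquad S\le\frac{nL}{32k^2\Lambda}.$$
*In any $(w,\Lambda)$-tame scheme, the probability that $c$ is reached but has no sufficient set omitting $v_L$ is at most $2/n+k/\sqrt n$.*

*Proof.* Cut the list into $B=\lceil S/\beta\rceil$ consecutive blocks of at most $\beta=\lfloor n/(4k\Lambda)\rfloor$ steps, numbered from 0. Put $T_j=2kj$. Since $\beta\ge n/(8k\Lambda)$,
$$T_B+k\le \frac{16k^2\Lambda S}{n}+3k<L .$$
The *test times* of block $j$ are the $2\ell$ times following $T_j+k$. None of them exceeds $T_{j+1}$.

We exclude three events. In each case we sum over the possible sets $U$, condition on the history and on the words in those sets, and apply Lemma 3.1. The first tameness condition makes this legitimate, because the probability of membership in $W$ is constant under that conditioning.

**Event 1.** For some output $g$ of a step and some $t<L$, a set $U\in W(g,t)$ satisfies $|U|>w$ and $U\subseteq V_L\setminus\{v_{t+1}\}$.

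Since $\mathbb E|W(g,t)|\le\Lambda$, Lemma 3.1(a) bounds the probability by $Sn\Lambda(L/n)^w\le1/n$.

**Event 2.** For some block $j$, the cell visited at each of its test times belongs to some $U\in W(g,T_j)$, where $g$ is an input of a step in that block.

Fix $j$ and choose an input $g_i$ for each of the $2\ell$ test times. There are at most $(2\beta)^{2\ell}$ choices. The union of the corresponding sets $U_i$ has at most $4w\ell<k$ cells, so Lemma 3.1(b) applies to it. By Hölder's inequality, the probability for this choice of inputs is at most
$$(k/n)^{2\ell}\ \mathbb E\prod_{i=1}^{2\ell}|W(g_i,T_j)|\le(k\Lambda/n)^{2\ell}.$$
The probability for block $j$ is thus at most $(2\beta k\Lambda/n)^{2\ell}\le n^{-2}$. There are at most $n$ blocks, so the total is at most $1/n$.

**Event 3.** Some $U\in W(c,T_B)$ contains $v_L$.

By Lemma 3.1(b), this has probability at most $k\Lambda/n\le k/\sqrt n$.

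Assume that none of the three events occurs.

*Claim: Every goal reached before block $j$ has a sufficient set $V_{T_j}\cup U$ with $U\subseteq V_L$ and $|U|\le w$.*

For $j=0$, a set of at most one cell will do. Assume the claim for $j$. Since Event 2 fails, there is a test time $\tau$ of block $j$ such that $v_\tau$ lies in no member of $W(g,T_j)$, for any input $g$ of the block. Call a goal *good* if it has a sufficient set $V_{\tau-1}\cup U$ with
$$U\subseteq V_L\setminus\{v_\tau\},\qquad |U|\le w .$$

Every input $g$ of the block that was reached before the block is good. Indeed, the set given by the claim can be shrunk to a member of $W(g,T_j)$, which must omit $v_\tau$.

Now consider a sound step of the block whose inputs are good, and let $g$ be its output. Taking the union of their sets gives a sufficient set $V_{\tau-1}\cup U$ for $g$, with $|U|\le2w$ and $U\subseteq V_L\setminus\{v_\tau\}$. Shrink $U$ to a member of $W(g,\tau-1)$. Since Event 1 fails, it now has at most $w$ cells, so $g$ is good.

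Hence every goal newly reached in the block is good. Both $V_{T_j}$ and $V_{\tau-1}$ are contained in $V_{T_{j+1}}$, so the claim holds for $j+1$.

If $c$ is reached, the claim for $j=B$ supplies a member $U$ of $W(c,T_B)$. Since Event 3 fails, the sufficient set $V_{T_B}\cup U$ omits $v_L$. □

Key Theorem 4.1 says that a small acyclic rule base commits to its conclusion without the last word of the walk. It remains to find tame schemes.

NOTATION. Let $x'$ be $x$ with the first bit of cell $v_L$ reversed. This leaves $v_1,\dots,v_L$ unchanged and reverses $f_L$. Thus $x\mapsto x'$ is an involution, and $\Pr[f_L=1]=1/2$.

For BKBs, the explanations themselves provide a scheme.

**Key Theorem 4.2.** *Let $n$ be sufficiently large and $L=n/2$. Every acyclic BKB satisfying (2) has size greater than $n^2/(64k^2)$. In particular, if $s$ is the size of $K_n$, every BKB that is a replacement for $(K_n,F_L=1)$ has size $\Omega(s^2/\log^{14}s)$.*

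*Proof.* Suppose that the size is at most $n^2/(64k^2)$. Given $x$, draw $R_x$ as in Lemma 2.1. Declare a set sufficient for $g$ if $R_x$ establishes $g$ and the set contains the cells of all findings used by its explanation. This is a scheme, and all steps of rules in $R_x$ are sound.

Take $w=4\ell$. Explanations within $R_x$ are unique, so $|W(g,t)|\le1$. The event that $U_i\in W(g_i,t)$ for all $i$ is a disjoint union of events $r\subseteq R_x$. Here $r$ ranges over the explanations of $\bigcup_i g_i$ in which the part explaining $g_i$ uses exactly the cells $U_i$ outside $V_t$. These explanations use only findings in $V_t\cup\bigcup_iU_i$, so their list depends only on the words there. Each event has probability $p(r)$. Hence the scheme is $(4\ell,1)$-tame, and Key Theorem 4.1 applies.

By (1) and (2), with probability at least $1/3$ we have $f_L(x)=1$ and $R_x$ explains $c$ using only $x|V_L$. In that case $c$ is reached. Therefore
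$$\Pr[f_L(x)=1\text{ and }c\text{ has a sufficient set omitting }v_L]\ge\tfrac13-o(1).$$

Now fix $x$ with $f_L(x)=1$, and let $e$ be $x$ without cell $v_L$. By (1), the probability that $c$ has a sufficient set omitting $v_L$ is $\mathrm{bel}(c\mid e)$. Since $e\subseteq x'$, this is at most $\mathrm{bel}(c\mid x')\le1/3$. The displayed probability is thus at most $1/6$, a contradiction.

The last statement follows from $k=O(\log^2n)$ and $s=O(n\log^5n)$. □

In a rule program, a goal may have very many derivations. We reduce their number by ignoring a small set of inputs. This is a form of Razborov's approximation method [14]. The removal of exceptional inputs is similar to [7], and the counting follows Rossman's argument for quasi-sunflowers [18].

We use Janson's inequality [11, Theorem 2.14]. Select the elements of a finite set independently, and fix a family of subsets. Let $\mu$ be the expected number of members that are fully selected. Let $D$ be the sum, over ordered pairs of intersecting members including equal ones, of the probability that both are fully selected. Then the probability that no member is fully selected is at most $\exp(-\mu^2/(2D))$.

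LEMMA 4.1. *Let a rule program have size at most $n^2$ and all its rules active, and let $1\le w\le4\ell$. There is a set $E$ of complete evidences, of probability $o(1)$, such that the following scheme is $(w,k^{5w})$-tame and has only sound steps: a set $Z$ is sufficient for $g$ if all atoms of $g$ are derivable from every $y\notin E$ that agrees with $x$ on $Z$.*

*Proof.* For any $E$, this defines a scheme with only sound steps, and the first tameness condition holds. We choose $E$ to secure the second.

A *frame* consists of a goal $g$, a history of some length $t$, and words for a set $U$ of at most $2w$ cells outside $V_t$. Let $Q$ be the set of complete evidences that agree with it. Begin with $E$ empty. While some frame has
$$0<\Pr[y\notin E\text{ and }y\text{ does not derive }g\mid y\in Q]\le2^{-k},$$
add these $y\in Q$ to $E$. Each frame is used at most once. For fixed $g,t,U$, the sets $Q$ are disjoint. Hence
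$$\Pr[E]\le2^{-k}(2n^2+2)(n+1)(2n+1)^{8\ell}=o(1).$$

Fix $g$ and a history $H_t$. Regard an assignment to cells outside $V_t$ as a set of (cell, word) pairs. Call it *forcing* if every $y\notin E$ that agrees with it and with $H_t$ derives $g$. Let $\mathcal M$ be the family of minimal forcing assignments of size at most $2w$. Then $|W(g,t)|$ is the number of members of $\mathcal M$ that agree with $x$. Put $\kappa=k^2$.

*Claim: For every assignment $\alpha$ and every $j\ge0$, at most $(\kappa q)^j$ members of $\mathcal M$ contain $\alpha$ and have size $|\alpha|+j$.*

This is clear for $j=0$. Take a counterexample with $j$ least, so that $1\le j\le8\ell$, and remove $\alpha$ from the members in question. Select every (cell, word) pair independently with probability $1/q$. For the resulting family, $\mu>\kappa^j$. Classifying pairs of members by their intersection and using the claim for smaller $j$, we get
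$$D\le\mu\sum_{i=1}^j\binom ji\kappa^{j-i}\le2j\mu\kappa^{j-1}.$$
By Janson's inequality, the probability that no member is fully selected is at most $e^{-\kappa/(4j)}\le2^{-k}$.

Now replace the independent selection by one uniform word, one cell at a time. Each member has at most one pair at that cell. Given the selections elsewhere, either some member is fully selected already, or this happens exactly when one of some $m$ words is selected at the cell. The replacement changes that probability from $1-(1-1/q)^m$ to $m/q$, which is no smaller.

Thus a uniform $y$ that agrees with $H_t$ and $\alpha$ contains a member of $\mathcal M$, except with probability at most $2^{-k}$. If it contains one and is outside $E$, it derives $g$. Since the construction of $E$ has stopped, $\alpha$ must be forcing. But $\alpha$ is a proper subset of a member of $\mathcal M$. This contradiction proves the claim.

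Finally, expand $\mathbb E[\,|W(g,t)|^{2\ell}\mid H_t]$ as a sum over sequences of $2\ell$ members of $\mathcal M$. Suppose that the earlier members of a sequence agree with $x$. Their union $\eta$ has fewer than $k$ pairs. Classify the next member $\rho$ by $\alpha=\rho\cap\eta$. The claim gives
$$\sum_{\rho\in\mathcal M}\Pr[\rho\text{ agrees with }x\mid H_t,\eta]\le\sum_{a+j\le2w}k^a\kappa^j\le(1+k+\kappa)^{2w}\le k^{5w}.$$
Applying this $2\ell$ times gives the second tameness condition. □

**Key Theorem 4.3.** *Let $w=\lceil\sqrt{\ell/\log\ell}\,\rceil$ and $L=\lfloor n^{1-4/w}\rfloor$. Every acyclic rule program satisfying (2) has size at least*
$$n^2\,2^{-O(\sqrt{\log n\log\log n})}.$$
*In particular, every rule program that is a replacement for $(K_n,F_L=1)$ has size at least $s^{2-o(1)}$, where $s$ is the size of $K_n$.*

*Proof.* Put $\Lambda=k^{5w}$. For large $n$ we have $\Lambda\le\sqrt n\le L$, and $nL/(32k^2\Lambda)$ has the stated form. Suppose that the size is at most this quantity. By (2) and averaging, we can fix the active rules so that
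$$\Pr\big[f_L(x)=1,\ x|V_L\text{ derives }c\big]-\Pr\big[f_L(x)=0,\ x\text{ derives }c\big]\ge\tfrac16.\tag{3}$$
Delete the inactive rules and use the scheme of Lemma 4.1.

If $x$ belongs to the first event in (3), then $c$ is reached. By Key Theorem 4.1, apart from a set of $x$ of probability $o(1)$, it has a sufficient set omitting $v_L$. The evidence $x'$ agrees with $x$ on that set. Hence $x'$ is in $E$ or belongs to the second event in (3). Since $x\mapsto x'$ preserves probability, the left side of (3) is at most $\Pr[E]+o(1)=o(1)$, a contradiction. □

We now turn to circuits. A *monotone circuit* consists of two-input AND and OR gates and constants. An AND gate is *forced* once one input is known to be 0 or both are known to be 1, and dually for OR. A circuit with feedback is *combinational* if, on every input, repeated forcing determines all its gates. It then has exactly one stable state, as in [16].

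**Key Theorem 4.4.** *There are explicit single-output monotone functions that have combinational monotone circuits with $s$ gates but require $s^{2-o(1)}$ gates in every acyclic monotone circuit. Conversely, every combinational monotone circuit with $s$ gates has an acyclic monotone equivalent with $O(s^2)$ gates.*

*Proof.* Starting from all gates at 0, parallel updating reaches a stable state within $s$ rounds. Unrolling these rounds gives the upper bound.

For the lower bound, represent each variable $X$ of $K_n$ by two signals $X^0,X^1$. Replace each rule by the AND of its premises and each head by the OR of its rules. The signals of the findings are the inputs. Call a pair *proper* if exactly one of its signals is 1. A missing finding is represented by $(0,0)$.

To make the circuit combinational on arbitrary inputs, we guard the replies. Let $z_t^{i,a}$ be the signal for value $a$ of bit $i$ in reply $t-1$. Put $A_0=1$ and $O_0=0$, and for $1\le t\le n$ define
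$$y_t^{i,a}=(z_t^{i,a}\wedge A_{t-1})\vee O_{t-1},\qquad A_t=\bigwedge_i\big(y_t^{i,0}\vee y_t^{i,1}\big),\qquad O_t=\bigvee_i\big(y_t^{i,0}\wedge y_t^{i,1}\big).$$
Use $y_t$ in place of $z_t$ when computing later requests and $F_t$. The circuit has $s=O(n\log^5n)$ gates.

We show by induction that every $y_t$ is forced. If $O_{t-1}=1$, all its signals are forced to 1. If $A_{t-1}=O_{t-1}=0$, they are all forced to 0. In both cases $(A_t,O_t)\ne(1,0)$. The remaining case, $(A_{t-1},O_{t-1})=(1,0)$, therefore occurs only when all pairs of $y_1,\dots,y_{t-1}$ are proper. The first $t$ requests are then proper and admissible. A gate with proper inputs has a proper output, and a selector with a proper control copies its selected pair regardless of the other. By Lemma 3.2, $z_t$ is forced to equal the input signals of some cell, and so is $y_t$.

Every cycle passes through some $y_t$, so all remaining gates are forced as well. Thus the circuit is combinational.

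Take the signal for $F_L=1$ as output, with $L$ as in Key Theorem 4.3. On the inputs representing $x$ and $x|V_L$, the first $L$ replies are proper, so the output is $f_L(x)$. An acyclic monotone circuit for this function with $G$ gates therefore gives an acyclic rule program of size $O(G)$ satisfying (2). Key Theorem 4.3 yields $G\ge s^{2-o(1)}$. □

## 5 Conclusion

Cyclic rules, together with the ability to reason from incomplete evidence, give Bayesian knowledge-bases an advantage that auxiliary variables, randomness and constant error cannot remove. For the knowledge-bases constructed here, time slicing is optimal among acyclic BKBs up to logarithmic factors. For negation-free rule programs and monotone circuits, the worst-case cost of removing cycles has exponent exactly 2.

The lower bounds concern belief on incomplete evidence in the sense of Definition 2.2. They do not cover networks that must agree only on complete evidence, or that average over the missing findings. A superlinear bound for $K_n$ on complete evidence alone would be a superlinear lower bound for general Boolean circuits.

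Finally, our quadratic upper bound for BKBs assumes that uncertainty is confined to variables whose rules have no premises. We do not know whether it extends to every locally normalized BKB.

## References

[1] A. Amarilli, P. Bourhis, M. Monet, and P. Senellart. Combined tractability of query evaluation via tree automata and cycluits. In *Proceedings of ICDT*, 2017.

[2] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *Proceedings of IJCAI*, 2009.

[3] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11:287–297, 1982.

[4] C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proceedings of UAI*, pages 115–123, 1996.

[5] B. P. Cavalar and I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. *ACM Transactions on Computation Theory*, 2025.

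[6] D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. In *Proceedings of WADS*, 2023.

[7] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *Proceedings of STOC*, 2018.

[8] D. Heath. Parallel RAM from cyclic circuits. arXiv preprint, 2023.

[9] D. Heath, V. Kolesnikov, and R. Ostrovsky. Tri-state circuits: A circuit model that captures RAM. In *Proceedings of CRYPTO*, 2023.

[10] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, and K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM*, 66(4), 2019.

[11] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs.* Wiley, 2000.

[12] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures.* Morgan Kaufmann, 1992.

[13] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[14] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31:354–357, 1985.

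[15] M. D. Riedel. *Cyclic Combinational Circuits.* PhD thesis, California Institute of Technology, 2004.

[16] R. L. Rivest. The necessity of feedback in minimal monotone combinational circuits. *IEEE Transactions on Computers*, C-26(6):606–607, 1977.

[17] T. Rosen, S. E. Shimony, and E. Santos, Jr. Reasoning with BKBs: Algorithms and complexity. *Annals of Mathematics and Artificial Intelligence*, 40:403–425, 2004.

[18] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43:256–279, 2014.

[19] E. Santos, Jr. and E. S. Santos. Bayesian knowledge-bases. Technical Report AFIT/EN/TR96-05, Air Force Institute of Technology, 1996.

[20] S. E. Shimony, E. Santos, Jr., and T. Rosen. Independence semantics for BKBs. In *Proceedings of FLAIRS*, 2000.
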